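# EXPONENTIALLY SMALL REGULARIZATION IN KERNEL INSTRUMENTAL VARIABLES ESTIMATION: A SHARP THRESHOLD FOR THE GAUSSIAN KERNEL UNDER UNDERSMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how small the regularization parameter of the kernel instrumental variables (IV) estimator can be made without loss of consistency. Available theory keeps the parameter above a negative power of the sample size $n$. We give a necessary and sufficient condition, under which it can be exponentially small in a power of $n$.

The result covers identified models with bounded regressors, a smooth and bounded conditional density, and instruments whose density is bounded above and below on a cube, under moment conditions on the errors. The instruments are smoothed by the Gaussian kernel. The regressors are undersmoothed, with a window whose volume is of smaller order than that of the instruments and of larger order than $n^{-1/2}\log^2 n$. The threshold does not depend on the degree of ill-posedness, and is the same for the ordinary, iterated and generalized Tikhonov methods and Showalter's method. Under a benchmark source condition and further restrictions on smoothness and dimension, an exponentially small parameter attains the rate that Kim (2004) obtains by optimal tuning. A collocation estimator on a regular grid is also shown to be consistent with no regularization parameter at all.

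## 1 Introduction

When explanatory variables are endogenous, a structural function is determined by an integral equation of the first kind, and its estimation is ill-posed. Consider the model

$$Y_i=m_0(X_i)+\varepsilon_i,\qquad E(\varepsilon_i|W_i)=0,\tag{1}$$

where $X_i\in\mathbb R^{d_1}$ and $W_i\in\mathbb R^{d_2}$ have no common element. The function $m_0$ solves $Tm=h$, with $(Tm)(w)=\int m(x)f_{X,W}(x,w)dx$ and $h(w)=E(Y|W=w)f_W(w)$. The kernel IV method estimates $T$ and $h$ with bandwidths $g_1$ for $X$ and $g_2$ for $W$. It then applies a regularized inverse with parameter $\alpha$.

Kim (2004) derives a closed form of this estimator for a large class of regularization methods. His conditions for consistency include

$$ng_2^{d_2}\alpha\to\infty.\tag{2}$$

He also computes the estimator at $\alpha=0$ (Remark 5.1(ii)), and the instruments have disappeared from that formula. So the estimator must break down somewhere between (2) and $\alpha=0$. Where does this happen?

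To our knowledge, the question has not been considered. Hall and Horowitz (2005), Darolles, Fan, Florens and Renault (2011), Johannes, Van Bellegem and Vanhems (2011), and Babii and Florens (2017) control the regularized inverse through powers of $1/\alpha$. They therefore keep $\alpha$ above a negative power of $n$, as do Meunier, Li, Christensen and Gretton (2024) for reproducing kernel methods. Series estimators can omit the penalty. The usual theory then imposes compactness (Newey and Powell, 2003), or limits the number of terms according to the degree of ill-posedness (Chen and Christensen, 2018).

This paper locates the breakdown. Let the kernel for $W$ be Gaussian, and suppose that

$$ng_1^{2p+d_1}\to0,\qquad ng_1^{2d_1}/\log^4n\to\infty,\qquad g_1^{d_1}/g_2^{d_2}\to0,\qquad g_2\le1,$$

where $p$ is the smoothness of the density in $x$. Under the regularity conditions of Section 2, the estimator with $\alpha\to0$ is consistent **if and only if**

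$$\log^+\frac1{ng_1^{d_1}\alpha}=o\Big(D\log(1+g_2^2D)\Big),\qquad D=g_1^{-d_1/d_2}.\tag{3}$$

For an example, take $d_1=d_2=1$, $p=2$, and the bandwidths $g_1=n^{-3/11}$, $g_2=n^{-1/7}$ recommended in Kim's Theorem 5.5(ii). Condition (2) requires $\alpha\gg n^{-6/7}$, whereas (3) reads $\log(1/\alpha)=o(n^{20/77})$. Thus $\alpha=\exp(-n^{0.25})$ gives a consistent estimator and $\alpha=\exp(-n^{0.26})$ does not, whether the model is mildly or severely ill-posed.

The reason is that two tuning parameters exchange their roles. The sampling noise in the estimated operator supplies a ridge of order $1/(ng_1^{d_1})$, which stabilizes the inversion. Once $\alpha$ falls below that level, it only sets the degrees of freedom of a smoother on the instruments. For the Gaussian kernel these grow with $\log(1/\alpha)$, and consistency is lost when they reach the order $g_1^{-d_1}$.

Related ideas appear in other problems. That the diagonal of a kernel matrix can act as a ridge is known from El Karoui (2010) and from work on benign overfitting in regression; see Liang and Rakhlin (2020), Bartlett, Long, Lugosi and Tsigler (2020), and, in fixed dimension, Haas, Holzmüller, von Luxburg and Steinwart (2023). Here the kernel matrix of $X$ is far from diagonal, and the effect emerges only after it is compressed by the smoother on $W$. In econometrics, own-observation terms are known as the source of many-instrument bias (Bekker, 1994), and van der Laan, Kallus and Bibaut (2025) remove them from a nonparametric estimator. Our use of degrees of freedom and leverage follows the analysis of kernel ridge regression, as in Bach (2013). The main probabilistic tool is an inequality of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024), which avoids a logarithmic gap in (3).

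Section 2 defines the estimators and reduces their errors to two quadratic forms. Section 3 shows how the bandwidth of the regressors regularizes. Section 4 establishes (3). Section 5 treats convergence rates and collocation. Proofs are given in the appendices.

**Notations:** *w.p.a.1* means with probability tending to one. Positive constants $C$ and $c$ do not depend on $n$ or on the tuning parameters. $\|\cdot\|$ is the norm of a vector or an operator, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Inequalities between self-adjoint operators refer to their quadratic forms.

## 2 Regularized Kernel IV Estimates

Let $K$ be a kernel on $\mathbb R^{d_1}$ and $G$ the standard normal density on $\mathbb R^{d_2}$. Write $K_g(s)=g^{-d_1}K(s/g)$, and likewise $G_g$. As in Kim's Remark 5.1(i), $L^2$-norms are taken over the whole Euclidean space. Densities and $m_0$ are extended by zero.

Put $\phi_i=K_{g_1}(X_i-\cdot)$ and $\psi_i=G_{g_2}(W_i-\cdot)$. For $a\in\mathbb R^n$, let $\mathbf Ka=\sum_ia_i\phi_i$ and $\mathbf Ga=\sum_ia_i\psi_i$. With $\mathbf y=(Y_1,..,Y_n)'$, the estimates are

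$$\widehat T=n^{-1}\mathbf G\mathbf K^*,\qquad\widehat h=n^{-1}\mathbf G\mathbf y,\qquad\widehat m_\alpha=U_\alpha(\widehat T^*\widehat T)\widehat T^*\widehat h.\tag{4}$$

All tuning parameters are nonrandom, with $\alpha>0$ and $g_2\le1$. We use the following conditions, in which $B\ge1$ is a constant.

**C.2.1** (a) The observations are iid and satisfy (1). $X$ takes values in a bounded set $\mathcal X$, and $W$ in $\mathcal W=[0,1]^{d_2}$. The densities satisfy $B^{-1}\le f_W\le B$ on $\mathcal W$ and $f_{X|W}\le B$. (b) $\sigma^2(W)\equiv E(\varepsilon^2|W)\ge B^{-1}$ and $E(\varepsilon^4|W)\le B$. (c) $m_0\in L^2(\mathcal X)$, and $T$ is one-to-one on $L^2(\mathcal X)$.

**C.2.2** $K$ is symmetric, integrable and square-integrable, with $\int K=1$. For some $p>0$ and all $g\in(0,1]$,
$$E\|f_{X|W}(\cdot|W)-K_g*f_{X|W}(\cdot|W)\|^2\le Bg^{2p}.$$

**C.2.3** $ng_1^{d_1}\to\infty$ and $ng_1^{2p+d_1}\to0$.

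**C.2.4** For some $\mu\in(0,1/2]$ and all $t\ge0$, $\alpha>0$,
$$|U_\alpha(t)|\le\frac B{t+\alpha},\qquad|1-tU_\alpha(t)|\le B\Big(\frac\alpha{t+\alpha}\Big)^\mu.$$

C.2.2 is the usual bias bound for a kernel of order $p$ and a density with $p$ square-integrable derivatives in $x$. C.2.4 is a convenient form of Kim's Conditions 3.1 and 3.2. It holds with $\mu=1/2$ for each of his four methods (ordinary, iterated and generalized Tikhonov, and Showalter's), which have

$$U_\alpha(t)=\frac1{t+\alpha},\qquad\frac{(t+\alpha)^q-\alpha^q}{t(t+\alpha)^q},\qquad\frac{t^{q-1}}{t^q+\alpha^q},\qquad\frac{1-e^{-t/\alpha}}t.$$

No source condition and no lower bound on the singular values of $T$ is assumed.

Let $\zeta=\widehat h-\widehat Tm_0$ be the composite error. Following Kim, we write $\widehat m_\alpha-m_0=\widehat s_\alpha+\widehat b_\alpha$, where

$$\widehat s_\alpha=U_\alpha(\widehat T^*\widehat T)\widehat T^*\zeta,\qquad\widehat b_\alpha=[U_\alpha(\widehat T^*\widehat T)\widehat T^*\widehat T-I]m_0.$$

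These terms are governed by two quantities that do not involve $U_\alpha$:

$$V(\alpha)=\langle\zeta,(\widehat T\widehat T^*+\alpha)^{-1}\zeta\rangle,\qquad\beta(\alpha)=\langle m_0,\alpha(\widehat T^*\widehat T+\alpha)^{-1}m_0\rangle.$$

**Proposition 2.1** (i) Under C.2.4, $\|\widehat s_\alpha\|^2\le CV(\alpha)$ and $\|\widehat b_\alpha\|^2\le C\beta(\alpha)^{2\mu}$. Also, whenever $\alpha\le\alpha_1\le\alpha_2$,

$$4\|\widehat s_\alpha\|^2\ge V(\alpha_2)-C\frac{\alpha_1}{\alpha_2}V(\alpha_1).\tag{5}$$

(ii) Under C.2.1 through C.2.3, $\beta(\alpha)\xrightarrow{p}0$ for every sequence $\alpha\to0$.

Condition (2) comes from the bound $V(\alpha)\le\|\zeta\|^2/\alpha$. The next section shows that this bound can be far too large.

## 3 Regularization by the Bandwidth of the Regressors

### 3.1 Closed Form in Terms of a Smoother

Let $M_X=\mathbf K^*\mathbf K$ and $M_W=\mathbf G^*\mathbf G$ be the matrices in Kim's closed form. Every diagonal element of $M_X$ equals

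$$J=\|K\|^2g_1^{-d_1}.$$

We put $\kappa=J/n$, which tends to zero under C.2.3. Let $u=\mathbf y-\mathbf K^*m_0$. For any symmetric $n\times n$ matrix $H$ with $0\le H\le I$, define

$$Q_H=H^{1/2}M_XH^{1/2}+J(I-H),\qquad V_H=u'H^{1/2}Q_H^{-1}H^{1/2}u,$$

the latter when $Q_H$ is invertible.

**Proposition 3.1** Assume C.2.1(a), and let

$$H=H(\alpha)=M_W(M_W+n\lambda I)^{-1},\qquad\lambda=\alpha/\kappa.\tag{6}$$

Then, almost surely, $V(\alpha)=V_H$, and the ordinary Tikhonov estimator equals $\mathbf KH^{1/2}Q_H^{-1}H^{1/2}\mathbf y$.

The matrix (6) is the smoother of a kernel ridge regression on the instruments. Its trace is the degrees of freedom of that regression, and its diagonal elements are the leverages. Both $\alpha$ and $g_2$ affect $V(\alpha)$ only through $H$.

### 3.2 Stability

The following result holds for any smoother on the instruments.

**Theorem 3.2** Assume C.2.1 through C.2.3. Let $H$ be a function of $W_1,..,W_n$ with $0\le H\le I$ and $\max_iH_{ii}\log^4n\xrightarrow{p}0$. Let $\tau_n$ be nonrandom, with $\operatorname{tr}H\le\tau_n$ w.p.a.1.

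(i) If $\tau_n/J\to0$, then $Q_H\ge(J/2)I$ w.p.a.1, and
$$V_H=O_p(\tau_n/J+ng_1^{2p+d_1}).$$

(ii) Suppose that $\tau_n\le\rho J$ for a constant $\rho>0$. On events of probability at least $1-C\sqrt\rho-o(1)$, $Q_H$ is invertible and
$$\frac2{3J}\sum_i\sigma^2(W_i)H_{ii}-o_p(1)\le V_H\le\frac2J\sum_i\sigma^2(W_i)H_{ii}+o_p(1).$$
The constant $C$ does not depend on $\rho$.

**Remark 3.1** Each $X_i$ has many neighbors within distance $g_1$, so $M_X$ is badly conditioned. Given the instruments, however, these neighbors are scattered at random over the sample. A smoother with $o(J)$ degrees of freedom averages out their fluctuations. What remains of $M_X$ is a nonnegative signal part plus $JI$. On the scale of $\widehat T\widehat T^*$, the latter is a ridge of size $\kappa$. ■

## 4 A Necessary and Sufficient Condition for Consistency

It remains to find the degrees of freedom of (6). Define the increasing function

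$$\Lambda(k)=k\log(1+g_2^2k),\qquad k>0.$$

By monotonicity and concavity of the logarithm,

$$a^2\Lambda(k)\le\Lambda(ak)\le a\Lambda(k),\qquad0<a\le1.\tag{7}$$

**Proposition 4.1** Assume C.2.1(a). Let $\alpha=\kappa e^{-\Lambda(k)}$, where $k=k_n$ satisfies $\Lambda(k)\ge1$ and $k^{2d_2}\log n=o(n)$. Then, w.p.a.1,

$$ck^{d_2}\le\operatorname{tr}H(\alpha)\le Ck^{d_2},\qquad\max_iH_{ii}(\alpha)\le Ck^{2d_2}/n,$$

with constants depending only on $B$ and $d_2$.

For a fixed bandwidth in one dimension, the underlying eigenvalue decay goes back to Widom (1964). We give a direct proof, since uniformity in $g_2$ and control at the boundary are needed. One more condition is imposed on the bandwidths.

**C.4.1** $g_1^{d_1}/g_2^{d_2}\to0$ and $ng_1^{2d_1}/\log^4n\to\infty$.

This is compatible with C.2.3 when $p>d_1/2$. With $D=g_1^{-d_1/d_2}$, we have $D^{d_2}\asymp J$, and the right side of (3) is $o(\Lambda(D))$.

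**Theorem 4.2** Assume C.2.1 through C.2.4 and C.4.1, and let $\alpha\to0$. Then $\|\widehat m_\alpha-m_0\|\xrightarrow{p}0$ if and only if

$$\log^+\frac1{ng_1^{d_1}\alpha}=o(\Lambda(D)).$$

If the condition fails, there is a subsequence along which the error is bounded away from zero in probability. That is, for every $\delta>0$ there is $c_\delta>0$ with $\liminf P(\|\widehat m_\alpha-m_0\|\ge c_\delta)\ge1-\delta$ along that subsequence.

Both directions hold for each distribution that satisfies the conditions. In particular, necessity does not rest on a least favorable model.

**Remark 4.1** Let $d_1=d_2$. If $g_2^2\le g_1$, the threshold $\Lambda(D)$ is of order $(g_2/g_1)^2$. If $g_2$ is fixed, it is of order $g_1^{-1}\log(1/g_1)$. Consistency with a fixed instrument bandwidth, under ordinary amounts of regularization, was noted by Florens and Lapenta (2022). ■

**Remark 4.2** The theorem does not cover windows of comparable volume, unbounded instruments, or common elements of $X$ and $W$. It concerns (4) in exact arithmetic; near the threshold, computation would need extended precision. ■

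## 5 Convergence Rates and Collocation

### 5.1 Convergence Rate with an Exponentially Small Parameter

For $m_0$ in the range of $T^*$, Kim's Theorem 5.5(i) gives the rate $n^{-p/(4p+d_2)}$, with $\alpha$ of order $n^{-2p/(4p+d_2)}$. The same rate is obtained by giving that order to $\kappa$ instead.

**Theorem 5.1** Assume C.2.1, C.2.2, and C.2.4 with $\mu=1/2$. Let $d_1\le2p$ and $d_1\le d_2<4p$. Suppose that $m_0=T^*\gamma_0$ for some $\gamma_0\in L^2(\mathcal W)$. Suppose also that the functions $w\mapsto f_{X|W}(x|w)$ have extensions to $\mathbb R^{d_2}$ whose squared $L^2$-Sobolev norms of order $p$ are integrable in $x$. Choose

$$k=n^{1/(4p+d_2)},\qquad g_1=(k^{2p}/n)^{1/d_1},\qquad g_2=k^{-1/2},\qquad\alpha=\kappa\,2^{-k}.$$

Then $\|\widehat m_\alpha-m_0\|=O_p(n^{-p/(4p+d_2)})$.

We do not claim that this rate is minimax.

### 5.2 Collocation without a Regularization Parameter

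Kim's Remark 3.1 defines $\widetilde m^\dagger$ as the minimum-norm least squares solution of

$$(\widehat Tm)(\omega_l)=\widehat h(\omega_l),\qquad l=1,..,L.\tag{8}$$

He shows that generalized inverses of uniformly consistent finite-rank estimates are asymptotically unbounded, and notes that this alone does not decide consistency. Theorem 3.2 gives a positive answer for (8). In this subsection, $G$ is replaced by a bounded kernel $\widetilde G$ that is supported in $[-1/2,1/2]^{d_2}$ and integrates to one.

**Theorem 5.2** Assume C.2.1 through C.2.3. Let $1/g_2$ be an integer, and let the $\omega_l$ be the centers of the $L=g_2^{-d_2}$ cubes of side $g_2$ that partition $\mathcal W$. If $L\to\infty$, $Lg_1^{d_1}\to0$ and $L\log^4n=o(n)$, then $\|\widetilde m^\dagger-m_0\|\xrightarrow{p}0$.

## A Appendices

We write $\Phi_g$ for convolution with $K_g$, and $\Phi=\Phi_{g_1}$. These operators are self-adjoint, have norm at most $\int|K|$, and converge strongly to $I$ as $g\to0$. Let $f_i=f_{X|W}(\cdot|W_i)$, and let $E_W$ denote expectation given $W_1,..,W_n$.

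### A.1 Section 2

We use the ridge identity: for a bounded operator $A$ and $t>0$,

$$\langle a,t(AA^*+t)^{-1}a\rangle=\min_\gamma\{\|a-A\gamma\|^2+t\|\gamma\|^2\}.\tag{9}$$

Also, for nonrandom $\varphi\in L^2(\mathcal W)$, the sum $n^{-1}\sum_i\phi_i\varphi(W_i)$ has mean $\Phi T^*\varphi$. Since $\|\phi_i\|^2=J$,

$$E\Big\|m_0-n^{-1}\sum_i\phi_i\varphi(W_i)\Big\|^2\le\|m_0-\Phi T^*\varphi\|^2+\kappa E\varphi(W)^2.\tag{10}$$

When $\varphi=G_{g_2}*\gamma$, the sum equals $\widehat T^*\gamma$.

**Proof of Proposition 2.1** (i) Let $\nu$ be the spectral measure of $\widehat T\widehat T^*$ at $\zeta$. Then

$$\|\widehat s_\alpha\|^2=\int tU_\alpha(t)^2d\nu(t),\qquad V(\alpha)=\int\frac{d\nu(t)}{t+\alpha}.$$

The first bound follows from $tU_\alpha(t)^2\le B^2/(t+\alpha)$. Hölder's inequality for the spectral measure of $\widehat T^*\widehat T$ at $m_0$ gives $\|\widehat b_\alpha\|^2\le B^2\|m_0\|^{2-4\mu}\beta(\alpha)^{2\mu}$.

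Let $C_1=(2B)^{1/\mu}$. If $t\ge C_1\alpha_1$, then $tU_\alpha(t)\ge1/2$ by C.2.4, so $4tU_\alpha(t)^2\ge1/t$. If $t<C_1\alpha_1$, then $t+\alpha_1\le(1+C_1)\alpha_1$. In either case,

$$\frac1{t+\alpha_2}\le4tU_\alpha(t)^2+\frac{(1+C_1)\alpha_1}{\alpha_2}\,\frac1{t+\alpha_1}.$$

Integration with respect to $\nu$ proves (5).

(ii) Let $\varphi\in L^2(\mathbb R^{d_2})$ have Fourier transform supported in $\{|\xi|\le\Omega\}$. The transform of $G_{g_2}$ is $e^{-g_2^2|\xi|^2/2}$, and $g_2\le1$. Hence $\varphi=G_{g_2}*\gamma$ with $\|\gamma\|^2\le e^{\Omega^2}\|\varphi\|^2$. By (9) and (10),
$$\limsup E\beta(\alpha)\le\|m_0-T^*\varphi\|^2.$$
Such $\varphi$ are dense, and the range of $T^*$ is dense in $L^2(\mathcal X)$ by C.2.1(c). So the right side can be made arbitrarily small. ■

### A.2 Section 3

**Proof of Proposition 3.1** The $W_i$ are almost surely distinct, so $M_W$ is invertible. Then

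$$\mathbf G^*(\mathbf GM_X\mathbf G^*+n^2\alpha)^{-1}\mathbf G=M_W(M_XM_W+n^2\alpha)^{-1}=(M_X+n^2\alpha M_W^{-1})^{-1}.$$

By (6), $n^2\alpha M_W^{-1}=J(H^{-1}-I)$, so this matrix equals $H^{1/2}Q_H^{-1}H^{1/2}$. Both assertions follow, because $\zeta=n^{-1}\mathbf Gu$ and the Tikhonov estimator is $\widehat T^*(\widehat T\widehat T^*+\alpha)^{-1}\widehat h$. ■

Three lemmas prepare the proof of Theorem 3.2. The first is Theorem 1.4 of Bandeira, Boedihardjo and van Handel (2023), proved in Brailovskaya and van Handel (2024). We state it after self-adjoint dilation and an application of Young's inequality.

**Lemma 3.1** Let $Z_1,..,Z_n$ be independent centered $n\times n$ matrices, $n\ge2$, with $\|Z_i\|\le R$. Put

$$s^2=\max\Big\{\Big\|\sum_iEZ_iZ_i'\Big\|,\Big\|\sum_iEZ_i'Z_i\Big\|\Big\},\qquad v^2=\sup_{\|M\|_{HS}\le1}\sum_iE(\operatorname{tr}M'Z_i)^2.$$

Then $E\|\sum_iZ_i\|\le C(s+v\log^{3/2}n+R\log^2n)$, with a universal constant.

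**Lemma 3.2** Let $S$ be a compact operator with singular values $s_j$. For every $t>0$ and every Hilbert–Schmidt operator $A$ on its target space,
$$\sum_j\frac{s_j^2}{s_j^2+t}\le\|A\|_{HS}^2+t^{-1}\|(I-A)S\|_{HS}^2.$$

**Proof** Let $e_j$ be the left singular vectors and $x_j=\langle Ae_j,e_j\rangle$. The right side is at least $\sum_j\{x_j^2+(1-x_j)^2s_j^2/t\}$. Minimize each term over $x_j$. ■

Now let $H$ be a function of the instruments with $0\le H\le I$, and let $a_i$ be the $i$-th column of $H^{1/2}$. Thus $\sum_ia_ia_i'=H$ and $\|a_i\|^2=H_{ii}$. Since $E_W\phi_i=\Phi f_i$, the functions $z_i=\phi_i-\Phi f_i$ are conditionally independent and centered. Define operators from $\mathbb R^n$ to $L^2$ by

$$S=\sum_i(\Phi f_i)a_i',\qquad\Xi=\sum_iz_ia_i',$$

so that $\mathbf KH^{1/2}=S+\Xi$. Put $Q_0=JI+S^*S$, $N=\operatorname{tr}(S^*SQ_0^{-1})$, and

$$\eta=\sqrt{\frac{\operatorname{tr}H}J}+\sqrt{\frac NJ}+\frac{\log^{3/2}n}{\sqrt J}+\max_i\sqrt{H_{ii}}\,\log^2n.$$

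**Lemma 3.3** Under C.2.1 through C.2.3, (i) $EN=o(J)$, and (ii) for large $n$, whenever $\eta\le1$,
$$E_W\|Q_0^{-1/2}Q_HQ_0^{-1/2}-I\|\le C\eta.$$

**Proof** (i) Write $S=\Phi S_0$, with $S_0=\sum_if_ia_i'$. The singular values of $S$ are at most $\int|K|$ times those of $S_0$. Apply Lemma 3.2 to $S_0$, with $t=J$ and $A=1_{\mathcal X}\Phi_g$. Since $\mathcal X$ is bounded, $\|A\|_{HS}^2\le Cg^{-d_1}$. Since $H\le I$ and $f_i$ vanishes off $\mathcal X$,
$$\|(I-A)S_0\|_{HS}^2\le\sum_i\|f_i-\Phi_gf_i\|^2.$$
By C.2.2, $EN\le C(g^{-d_1}+g^{2p}/\kappa)$. Take $g=\kappa^{1/(2p)}$. By C.2.3, $g\to0$ and $g/g_1\to\infty$, so the bound is $o(J)$.

(ii) From $f_i\le B$ we get, for all $m\in L^2$,

$$E_W\langle z_i,m\rangle^2\le B\|\Phi m\|^2\le C\|m\|^2,\qquad\big|\|z_i\|^2-J\big|\le C.\tag{11}$$

The second bound holds because $\langle\phi_i,\Phi f_i\rangle=(\Phi^2f_i)(X_i)$ and $\|\Phi f_i\|^2$ are bounded.

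For $\mathcal I\subset\{1,..,n\}$, let $\Xi_{\mathcal I}=\sum_{i\in\mathcal I}z_ia_i'$. Fix an operator $A:\mathbb R^n\to L^2$, and apply Lemma 3.1 conditionally to $Z_i=(A^*z_i)a_i'$, $i\in\mathcal I$. By (11),

$$\Big\|\sum E_WZ_iZ_i'\Big\|\le C\|A\|^2\operatorname{tr}H,\qquad\Big\|\sum E_WZ_i'Z_i\Big\|\le C\|A\|_{HS}^2,\qquad\|Z_i\|\le C\|A\|\sqrt{JH_{ii}}.$$

Also $\sum_iE_W\langle z_i,AMa_i\rangle^2\le C\|A\|^2\operatorname{tr}(MHM')$, so $v\le C\|A\|$. Hence

$$E_W\|A^*\Xi_{\mathcal I}\|\le C\big(\|A\|_{HS}+\|A\|\sqrt J\,\eta\big).\tag{12}$$

We apply (12) to the two parts of
$$Q_H-Q_0=(S^*\Xi+\Xi^*S)+(\Xi^*\Xi-JH).$$

For the first part, take $A=SQ_0^{-1/2}$. Then $\|A\|\le1$ and $\|A\|_{HS}^2=N$. As $Q_0\ge JI$, we obtain $E_W\|Q_0^{-1/2}S^*\Xi Q_0^{-1/2}\|\le C\eta$.

For the second part, let $\mathcal I$ be a uniformly distributed subset, independent of the sample. Then

$$\Xi^*\Xi=\sum_i\|z_i\|^2a_ia_i'+4E_{\mathcal I}\,\Xi_{\mathcal I}^*\Xi_{\mathcal I^c}.$$

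By (11), the first sum is within $C$ of $JH$ in norm. Given $\mathcal I$ and the instruments, $\Xi_{\mathcal I}$ and $\Xi_{\mathcal I^c}$ are independent and centered, so (12) applies to $\Xi_{\mathcal I^c}$ with $A=\Xi_{\mathcal I}$.

Let $x=E_W\|\Xi^*\Xi-JH\|$, which is finite. We have $E_W\|\Xi_{\mathcal I}\|_{HS}^2\le J\operatorname{tr}H$. By Jensen's inequality, $E_W\|\Xi_{\mathcal I}\|\le E_W\|\Xi\|\le\sqrt{J+x}$. Therefore

$$x\le C+CJ\eta+C\eta\sqrt{J(J+x)}.$$

Since $1/J\le\eta\le1$, this implies $x\le CJ\eta$. Using $Q_0\ge JI$ once more completes the proof. ■

**Proof of Theorem 3.2** By C.2.3, $J$ grows at least as a positive power of $n$. Hence $\eta\le\sqrt{\tau_n/J}+o_p(1)$, by Lemma 3.3(i). Let
$$\mathcal E=\{\tfrac12Q_0\le Q_H\le\tfrac32Q_0\}.$$
Lemma 3.3(ii) and Markov's inequality give $P(\mathcal E^c)\le E\min(1,C\eta)$. This is $o(1)$ in case (i), and at most $C\sqrt\rho+o(1)$ in case (ii). On $\mathcal E$, $Q_H\ge(J/2)I$ and

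$$\frac2{3J}u'\Gamma u\le V_H\le\frac2Ju'\Gamma u,\qquad\Gamma=JH^{1/2}Q_0^{-1}H^{1/2}.\tag{13}$$

The matrix $\Gamma$ depends only on the instruments, so endogeneity plays no further part. It satisfies $0\le\Gamma\le H$ and $\operatorname{tr}(H-\Gamma)\le N$.

Write $u=\varepsilon+\Delta$, where $\Delta_i=(m_0-\Phi m_0)(X_i)$. By C.2.1(b),

$$0\le\sum_i\sigma^2(W_i)H_{ii}-E_W\varepsilon'\Gamma\varepsilon\le CN,\qquad\operatorname{Var}_W(\varepsilon'\Gamma\varepsilon)\le C\|\Gamma\|_{HS}^2\le C\operatorname{tr}H.$$

Next, $E_W\Delta_i=\langle f_i-\Phi f_i,m_0\rangle$ and $E_W\Delta_i^2\le B\|m_0-\Phi m_0\|^2\to0$. By conditional independence and C.2.2,

$$E_W\Delta'\Gamma\Delta\le\sum_i(E_W\Delta_i)^2+B\|m_0-\Phi m_0\|^2\operatorname{tr}H=O_p(ng_1^{2p})+o_p(\tau_n).$$

Thus $u'\Gamma u=O_p(\tau_n+ng_1^{2p})$, which proves (i).

In case (ii), the same bounds give $\Delta'\Gamma\Delta=o_p(J)$ and $\varepsilon'\Gamma\varepsilon=\sum_i\sigma^2(W_i)H_{ii}+o_p(J)=O_p(J)$. The cross term is $o_p(J)$ by the Cauchy–Schwarz inequality, and (13) proves (ii). ■

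### A.3 Section 4

In this subsection, write $d=d_2$, $g=g_2$ and $\lambda=e^{-\Lambda(k)}$. Define $\mathcal V:L^2(\mathbb R^d)\to L^2(P_W)$ by $\mathcal V\gamma=G_g*\gamma$. With $\psi_w=G_g(w-\cdot)$, let

$$\Sigma=\mathcal V^*\mathcal V=E(\psi_W\otimes\psi_W),\qquad\ell(w)=\langle\psi_w,(\Sigma+\lambda)^{-1}\psi_w\rangle,\qquad r=E\ell(W)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}.$$

**Lemma 4.1** Under C.2.1(a), if $\Lambda(k)\ge1$, then $ck^d\le r\le Ck^d$ and $\sup_{\mathcal W}\ell\le Ck^{2d}$.

**Proof** Note that $g^2k^2\ge\Lambda(k)\ge1$, so $k\ge1/g\ge1$.

*Step I (polynomial approximation).* Let $\varphi=G_g*\gamma$. For a derivative of order $j$ in any fixed direction, the Cauchy–Schwarz inequality and Plancherel's identity give

$$|\partial^j\varphi(w)|^2\le\|\gamma\|^2(2\pi)^{-d}\int\xi_1^{2j}e^{-g^2|\xi|^2}d\xi\le j!\,g^{-d-2j}\|\gamma\|^2.$$

Choose $j=\lceil\min(k,g^2k^2)\rceil$ and $q=\lceil e\sqrt{8d}\,k/j\rceil$. Then $j\le2\min(k,g^2k^2)$ and $k\le qj\le Ck$. Moreover,
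$$q^2g^2j\ge4e^2d\max(g^2k,1).$$

Divide $\mathcal W$ into $q^d$ equal cubes. On each cube, let $P\gamma$ be the Taylor polynomial of $\varphi$ of degree $j-1$ at the center. From $j!\ge(j/e)^j$,

$$\sup_{\mathcal W}|\varphi-P\gamma|^2\le g^{-d}\Big(\frac{ed}{q^2g^2j}\Big)^j\|\gamma\|^2\le k^d2^{-j}\lambda\|\gamma\|^2.\tag{14}$$

The last step uses $\{2e\max(g^2k,1)\}^{-j}\le\lambda$. Indeed, the left side is at most $e^{-g^2k^2}$ when $g^2k\le1$, and at most $(2g^2k)^{-k}$ otherwise.

*Step II (upper bounds).* The linear map $P$ takes values in a space of dimension at most $(qj)^d$. Let $A$ be the orthogonal projection of $L^2(P_W)$ onto that space. By (14),
$$\|(I-A)\mathcal V\|_{HS}^2\le\|\mathcal V-P\|_{HS}^2=E\sup_{\|\gamma\|\le1}|(\varphi-P\gamma)(W)|^2\le k^d\lambda.$$
Lemma 3.2 gives $r\le(qj)^d+k^d\le Ck^d$.

Next, $\ell(w)$ is the supremum of $\varphi(w)^2$ subject to $E\varphi(W)^2+\lambda\|\gamma\|^2\le1$. For such $\gamma$ and any one of the small cubes $\mathcal C$, (14) and $k/q\le j$ give
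$$\int_{\mathcal C}(P\gamma)^2\le2B+2(k/q)^d2^{-j}\le C.$$
Expansion in products of Legendre polynomials shows that $\sup_{\mathcal C}(P\gamma)^2\le(qj^2)^d\int_{\mathcal C}(P\gamma)^2$. Hence $\ell(w)\le C(qj^2)^d+2k^d\le Ck^{2d}$.

*Step III (lower bound when $g^2k\le2d$).* Let $\mathcal G$ be the integral operator on $L^2(\mathcal W)$ with kernel $G_{\sqrt2g}(w-\tilde w)$. Let $(b_i,e_i)$ be a complete orthonormal eigensystem of $\mathcal G$. Since $f_W\ge B^{-1}$,

$$r\ge B^{-1}\sum_i\frac{b_i}{b_i+\lambda}.\tag{15}$$

With $\mathcal F$ the Fourier transform, $b_i$ is the mean of $e^{-g^2|\xi|^2}$ under the probability density $(2\pi)^{-d}|\mathcal Fe_i(\xi)|^2$. Parseval's identity on $\mathcal W$ gives $\sum_i|\mathcal Fe_i(\xi)|^2=1$. By concavity of $t/(t+\lambda)$,

$$\sum_i\frac{b_i}{b_i+\lambda}\ge(2\pi)^{-d}\int\frac{e^{-g^2|\xi|^2}}{e^{-g^2|\xi|^2}+\lambda}d\xi\ge c\Big(\frac{\Lambda(k)}{g^2}\Big)^{d/2}.$$

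When $g^2k\le2d$, we have $\Lambda(k)\ge cg^2k^2$, and so $r\ge ck^d$.

*Step IV (lower bound when $g^2k>2d$).* Here $\Lambda(k)\ge k$. Expanding the exponential over multi-indices $\iota$ gives $\mathcal G=\sum_\iota F_\iota\otimes F_\iota$, where

$$F_\iota(w)=(4\pi g^2)^{-d/4}\{\iota!\,(2g^2)^{|\iota|}\}^{-1/2}\,w^\iota e^{-|w|^2/(4g^2)}.$$

Keep the terms with $|\iota|\le j_1=\lfloor c_1k\rfloor$, where $0<c_1\le1/2$. Their sum is dominated by $\mathcal G$, and its nonzero eigenvalues are those of the Gram matrix of these $F_\iota$.

On $\mathcal W$, $e^{-|w|^2/(2g^2)}\ge e^{-k/4}$. Also $\iota!(2g^2)^{|\iota|}\le(1+g^2k)^{j_1}$. The Gram matrix of the monomials $w^\iota$ is at least $e^{-C(j_1+1)}I$, because the coefficients of the orthonormal Legendre polynomials grow at most exponentially in the degree. Consequently, all the eigenvalues in question are at least

$$c\exp(-k/4-Cj_1)(1+g^2k)^{-j_1}\ge c\exp\{-(1/4+Cc_1+c_1)\Lambda(k)\}.$$

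For a small constant $c_1$, this is at least $c\lambda$. There are $\binom{j_1+d}d\ge(c_1k)^d/d!$ such eigenvalues, so (15) gives $r\ge ck^d$. ■

**Proof of Proposition 4.1** We use Theorem 3.1 of Rudelson and Vershynin (2007). It states that iid vectors with $\|y_i\|\le M$ and $\|Ey_i\otimes y_i\|\le1$ satisfy
$$E\Big\|n^{-1}\sum_iy_i\otimes y_i-Ey_1\otimes y_1\Big\|\le CM\sqrt{(\log n)/n},$$
provided that the right side is below one. The bound is free of the dimension, so it extends to separable Hilbert spaces by projection.

Take $y_i=(\Sigma+\lambda)^{-1/2}\psi_i$, for which $\|y_i\|^2=\ell(W_i)\le Ck^{2d}$. With $\widehat\Sigma=n^{-1}\mathbf G\mathbf G^*$, we get
$$\tfrac12(\Sigma+\lambda)\le\widehat\Sigma+\lambda\le\tfrac32(\Sigma+\lambda),\quad\text{w.p.a.1}.$$
By (6), $H_{ii}=n^{-1}\langle\psi_i,(\widehat\Sigma+\lambda)^{-1}\psi_i\rangle$. So, w.p.a.1, $\frac23\ell(W_i)\le nH_{ii}\le2\ell(W_i)$ for all $i$. Finally, $n^{-1}\sum_i\ell(W_i)$ has mean $r$ and variance at most $Ck^{2d}r/n=o(r^2)$. Lemma 4.1 completes the proof. ■

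**Proof of Theorem 4.2** By Proposition 2.1, $\|\widehat b_\alpha\|\xrightarrow{p}0$, so only $\widehat s_\alpha$ matters. By C.4.1, $g_2D\to\infty$. Hence $\Lambda(D)\ge(\log2)\min(D,g_2^2D^2)\to\infty$, and (3) is equivalent to $\log^+(\kappa/\alpha)=o(\Lambda(D))$.

If $k\le D$ and $\Lambda(k)\ge1$, then C.4.1 gives $k^{2d_2}\log^4n=o(n)$. For all such $k$, Proposition 4.1 applies, and $H(\kappa e^{-\Lambda(k)})$ satisfies the leverage condition of Theorem 3.2.

*Sufficiency.* Define $k$ by $\Lambda(k)=\max\{1,\log(\kappa/\alpha)\}$, and let $\alpha'=\kappa e^{-\Lambda(k)}\le\alpha$. By (7), eventually $(k/D)^2\le\Lambda(k)/\Lambda(D)$, which tends to zero. Thus $\operatorname{tr}H(\alpha')\le Ck^{d_2}=o(J)$ w.p.a.1. Since $V(\cdot)$ is nonincreasing, Propositions 2.1 and 3.1 and Theorem 3.2(i) give
$$\|\widehat s_\alpha\|^2\le CV(\alpha')\xrightarrow{p}0.$$

*Necessity.* Suppose that $\log(\kappa/\alpha)\ge c_0\Lambda(D)$ along a subsequence, with $c_0\in(0,1]$. We work on that subsequence. For a constant $a\in(0,c_0]$, put

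$$\alpha_1=\kappa e^{-\Lambda(aD)},\qquad\alpha_2=\kappa e^{-\Lambda(aD/2)}.$$

By (7), $\alpha\le\alpha_1$, $\Lambda(aD/2)\to\infty$, and $\alpha_1/\alpha_2\le e^{-\Lambda(aD/2)}\to0$.

By Proposition 4.1, the traces of $H(\alpha_1)$ and $H(\alpha_2)$ both lie between $ca^{d_2}J$ and $Ca^{d_2}J$ w.p.a.1, with constants free of $a$. Apply Theorem 3.2(ii) to both matrices, and use C.2.1(b). With probability at least $1-Ca^{d_2/2}-o(1)$,

$$V(\alpha_1)\le C\qquad\text{and}\qquad V(\alpha_2)\ge ca^{d_2}.$$

On this event, (5) gives $4\|\widehat s_\alpha\|^2\ge ca^{d_2}-o(1)$. Choosing $a$ with $Ca^{d_2/2}\le\delta$ proves the last assertion of the theorem, and with it necessity. ■

### A.4 Section 5

**Proof of Theorem 5.1** The stated choices give $\kappa\asymp k^{-2p}$, $J\asymp k^{2p+d_2}$ and $\Lambda(k)=k\log2$. Since $2p+d_2\ge2d_1$, we have $g_1^p\le k^{-2p}$. Therefore $ng_1^{2p+d_1}\asymp g_1^{2p}/\kappa=O(k^{-2p})$, and C.2.3 holds. Since $d_2<4p$, $k^{2d_2}\log^4n=o(n)$. Propositions 3.1 and 4.1 and Theorem 3.2(i) now give
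$$V(\alpha)=O_p(k^{d_2}/J+k^{-2p})=O_p(k^{-2p}).$$

By Proposition 2.1, it remains to show that $E\beta(\alpha)=O(k^{-2p})$. Let $\lambda=2^{-k}$ and $\mathcal H=\mathcal V\mathcal V^*(\mathcal V\mathcal V^*+\lambda)^{-1}$. Take $\gamma=\mathcal V^*(\mathcal V\mathcal V^*+\lambda)^{-1}\gamma_0$ and $\varphi=\mathcal V\gamma=\mathcal H\gamma_0$. Then $E\varphi(W)^2+\lambda\|\gamma\|^2\le E\gamma_0(W)^2$. As $\alpha=\kappa\lambda$, (9) and (10) give

$$E\beta(\alpha)\le C\{\|m_0-\Phi m_0\|^2+\|T^*(I-\mathcal H)\gamma_0\|^2+\kappa\}.$$

The first term is $O(g_1^{2p})$, by C.2.2 and $m_0=E[f_1\gamma_0(W_1)]$.

For the second term, let $f^x$ be the assumed extension of $f_{X|W}(x|\cdot)$. With inner products in $L^2(P_W)$, the Cauchy–Schwarz inequality and (9) give

$$|T^*(I-\mathcal H)\gamma_0(x)|^2=\langle f^x,(I-\mathcal H)\gamma_0\rangle^2\le C\min_{\tilde\gamma}\{\|f^x-\mathcal V\tilde\gamma\|_{L^2(P_W)}^2+\lambda\|\tilde\gamma\|^2\}.$$

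Choose $\tilde\gamma$ so that $G_{g_2}*\tilde\gamma$ is the part of $f^x$ with frequencies $|\xi|\le k/2$. The minimum is then at most $C(k^{-2p}+2^{-k}e^{k/4})$ times the squared Sobolev norm of $f^x$. Integration over $x$ completes the proof. ■

**Proof of Theorem 5.2** Let $A$ be the $n\times L$ matrix with elements $\widetilde G((W_i-\omega_l)/g_2)$, and let $H$ be the orthogonal projection onto its column space. Almost surely, each row of $A$ has at most one nonzero element. The elements are bounded, and $EA_{il}^2\ge c/L$. By Bernstein's inequality and a union bound, $\sum_iA_{il}^2\ge cn/L$ for all $l$, w.p.a.1.

Hence $\max_iH_{ii}\le CL/n$ w.p.a.1, while $\operatorname{tr}H\le L=o(J)$. By Theorem 3.2(i), $Q_H$ is invertible w.p.a.1 and $V_H\xrightarrow{p}0$.

The equations (8) are equivalent to $H\mathbf K^*m=H\mathbf y$. When $Q_H$ is invertible, they are solvable, and the solution of minimum norm is $\mathbf KHQ_H^{-1}H\mathbf y$. The operator $\mathbf KHQ_H^{-1}H\mathbf K^*$ is the orthogonal projection onto the range of $\mathbf KA$. Therefore

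$$\|\widetilde m^\dagger-m_0\|^2=V_H+\operatorname{dist}(m_0,\operatorname{range}\mathbf KA)^2.$$

For continuous $\varphi$ on $\mathcal W$, let $\varphi_n(w)=\sum_l\varphi(\omega_l)\widetilde G((w-\omega_l)/g_2)$. These functions are uniformly bounded and converge weakly to $\varphi$ in $L^2(\mathcal W)$. Since $T^*$ is compact, $T^*\varphi_n\to T^*\varphi$ in norm.

The sum $n^{-1}\sum_i\phi_i\varphi_n(W_i)$ belongs to the range of $\mathbf KA$. By (10), the expected squared distance has limit superior at most $\|m_0-T^*\varphi\|^2$. This can be made arbitrarily small by C.2.1(c). ■

## References

[1] Babii, A. and J.-P. Florens (2017): "Is completeness necessary? Estimation in nonidentified linear models," arXiv:1709.03473.

[2] Bach, F. (2013): "Sharp analysis of low-rank kernel matrix approximations," *Proceedings of the 26th Conference on Learning Theory*.

[3] Bandeira, A. S., M. T. Boedihardjo, and R. van Handel (2023): "Matrix concentration inequalities and free probability," *Inventiones Mathematicae* 234, 419-487; arXiv:2108.06312.

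[4] Bartlett, P. L., P. M. Long, G. Lugosi, and A. Tsigler (2020): "Benign overfitting in linear regression," *Proceedings of the National Academy of Sciences* 117, 30063-30070.

[5] Bekker, P. A. (1994): "Alternative approximations to the distributions of instrumental variable estimators," *Econometrica* 62, 657-681.

[6] Brailovskaya, T. and R. van Handel (2024): "Universality and sharp matrix concentration inequalities," *Geometric and Functional Analysis* 34, 1734-1838; arXiv:2201.05142.

[7] Chen, X. and T. M. Christensen (2018): "Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression," *Quantitative Economics* 9, 39-84.

[8] Darolles, S., Y. Fan, J.-P. Florens, and E. Renault (2011): "Nonparametric instrumental regression," *Econometrica* 79, 1541-1565.

[9] El Karoui, N. (2010): "The spectrum of kernel random matrices," *Annals of Statistics* 38, 1-50.

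[10] Florens, J.-P. and E. Lapenta (2022): "Partly linear instrumental variables regressions without smoothing on the instruments," arXiv:2212.11012.

[11] Haas, M., D. Holzmüller, U. von Luxburg, and I. Steinwart (2023): "Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension," *Advances in Neural Information Processing Systems* 36.

[12] Hall, P. and J. L. Horowitz (2005): "Nonparametric methods for inference in the presence of instrumental variables," *Annals of Statistics* 33, 2904-2929.

[13] Johannes, J., S. Van Bellegem, and A. Vanhems (2011): "Convergence rates for ill-posed inverse problems with an unknown operator," *Econometric Theory* 27, 522-545.

[14] Kim, W. (2004): "Identification and estimation of nonparametric structural models by instrumental variables method," Working Paper, Korea Institute of Public Finance and Humboldt University, Berlin.

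[15] Liang, T. and A. Rakhlin (2020): "Just interpolate: Kernel 'ridgeless' regression can generalize," *Annals of Statistics* 48, 1329-1347.

[16] Meunier, D., Z. Li, T. Christensen, and A. Gretton (2024): "Nonparametric instrumental regression via kernel methods is minimax optimal," arXiv:2411.19653.

[17] Newey, W. K. and J. L. Powell (2003): "Instrumental variable estimation of nonparametric models," *Econometrica* 71, 1565-1578.

[18] Rudelson, M. and R. Vershynin (2007): "Sampling from large matrices: An approach through geometric functional analysis," *Journal of the ACM* 54(4), Article 21.

[19] van der Laan, L., N. Kallus, and A. Bibaut (2025): "Nonparametric instrumental variable inference with many weak instruments," arXiv:2505.07729.

[20] Widom, H. (1964): "Asymptotic behavior of the eigenvalues of certain integral equations. II," *Archive for Rational Mechanics and Analysis* 17, 215-229.
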